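# HOW MANY SOLVED DYNAMIC PROGRAMS DOES A NEURAL NETWORK NEED? REPLACEMENT MODELS WITH AND WITHOUT COMMON STATES

Claude

*Autonomous unpublished manuscript*

□ *I ask how many solutions of a dynamic program are needed to learn its dependence on the parameters. Consider a keep-or-replace model with discount factor β and utilities linear in the parameters, where covariates and parameters are bounded in Euclidean norm. If replacement resets the whole state, a least squares network trained on J exact solutions has mean squared error O((1−β)⁻⁴ log³J / J) at any given state. The bound involves neither the number of parameters nor the state space, and its dependence on J is optimal up to logarithms. Linear smoothers can need exponentially many solutions. If an exogenous state survives replacement, no polynomial bound holds: the worst-case number of finite-precision training outputs is superpolynomial in 1/(1−β) with ten mileage states, and exponential in the number of parameters when the mileage grid grows with it. The upper bound counts solutions and does not control network width or training time.*

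**Keywords** Artificial neural network; Curse of dimensionality; Dynamic discrete choice model; Metric entropy; Optimal replacement.

**JEL Classification** C11; C35; C45; C63.

## 1. INTRODUCTION

Estimating a dynamic discrete choice model (DDCM) usually requires the solution of a dynamic program (DP) at a great many parameter values. Norets (2012) proposed solving the DP at a moderate number of random parameter draws, fitting an artificial neural network (ANN) to the results, and using the network inside the posterior simulator. He tested the method on the bus engine model of Rust (1987) with a serially correlated unobservable. A network with eight inputs, trained on 1,500 parameter draws, was accurate, while kernel smoothing performed poorly.

This leaves open how many DP solutions are needed when there are many parameters and the agent is patient. Convexity of the value function does not settle the matter, since the metric entropy of Lipschitz convex functions of $p$ variables is of order $\epsilon^{-p/2}$ (Bronshtein, 1976).

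Gonon (2024), Jentzen et al. (2025), and Ye and Wong (2026) construct networks of polynomial size for value functions in high-dimensional state spaces. They assume that the primitives are well approximated by small networks, and they hold the number of dates or the discount factor fixed. Berner et al. (2020) bound the size of the training sample for pricing problems without decisions. Egloff (2005) and Guan and Mišić (2022) bound the number of simulated paths needed to choose within a given class of stopping rules. I am not aware of a bound on the number of DP solutions that is free of the dimension and polynomial in the horizon $H=1/(1-\beta)$.

The answer depends on a distinction present in Norets's article. In his experiments, replacement resets both the mileage and the unobservable. His general framework also allows common states, which evolve regardless of the agent's decisions.

For models of the first kind, Theorem 1 bounds the error of a least squares network by the complexity of the simulated per-period utilities. For norm-bounded linear utilities and transitions that do not depend on the parameters, root mean squared error $\epsilon$ at a given state requires about $H^4/\epsilon^2$ solutions, up to logarithms. The state may follow any Markov process. The theorem also covers vector autoregressive unobservables with unknown coefficients. Proposition 1 shows that the exponent of $\epsilon$ is optimal and that linear methods have no comparable guarantee.

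For models of the second kind, Theorem 2 shows that the solution can store a very large arbitrary table, although every per-period utility is linear in the parameters. In the worst case, neither a polynomial number of finite-precision training outputs nor a logistic network of polynomial size suffices. This happens already with ten mileage states. With two mileage states a polynomial bound on the training sample returns (Proposition 2).

The proofs draw on several earlier ideas. Reducing a restart problem to a stopping problem and a scalar equation is familiar from Whittle (1980) and Katehakis and Veinott (1987). Bounding network complexity layer by layer is due to Bartlett and Mendelson (2002), and Golowich et al. (2018) obtained bounds with mild dependence on depth. The fast rate follows the approach of Srebro et al. (2010), and the argument against linear methods follows Barron (1993). Theorem 2 adapts the sum-check protocol of Lund et al. (1992); see Chakrabarti et al. (2019) for related protocols that look up table entries. Here the agent sends long messages through the dates at which she replaces the engine.

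Section 2 describes the models. Section 3 defines the networks and derives the convergence rate and its implication for the posterior. Section 4 gives the lower bounds and treats common states.

## 2. DDCM AND REGENERATION

In each period the agent keeps the engine ($d=1$) and receives $u_1(s;\theta)$, or replaces it ($d=2$) and receives $u_2(s;\theta)+\nu$. The state $s\in S$ may include unobserved components, and $\theta\in\Theta$. The shocks $\nu$ are i.i.d. with a known distribution and are independent of the other random variables in the model. Throughout, $E|\nu|\le1$ and $|u_d|\le\bar u$ for some $\bar u\ge1$. The discount factor $\beta\in(0,1)$ is known.

The value function, integrated over $\nu$, is the bounded solution of
$$
V(s;\theta)=E_\nu\max\big\{u_1+\beta E[V(s';\theta)\mid s,1],\ u_2+\nu+\beta E[V(s';\theta)\mid s,2]\big\}.
$$
The object to be approximated is the difference in expected value functions,
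$$
F(s,\theta)=\beta E[V(s';\theta)\mid s,1]-\beta E[V(s';\theta)\mid s,2].
$$
The agent keeps the engine when $\Delta\mathcal V=u_1-u_2+F-\nu\ge0$.

**Assumption 1 (Regeneration).** There is a state $s^\circ$ such that, for every $s$ and $\theta$, replacing at $s$ gives the same distribution of the next state as keeping at $s^\circ$.

The network inputs $\xi=(s,\theta)$ range over a set $\mathcal X\subset S\times\Theta$ that contains $\xi^\circ=(s^\circ,\theta)$ whenever it contains $\xi$. Write the transition after keeping as $s_t=\tau(s_{t-1},\omega_t;\theta)$, where the $\omega_t$ are i.i.d. with a distribution that does not depend on $\theta$. Let $s_t(\xi,\omega)$ be the state reached from $s$ after keeping $t$ times.

The Gaussian complexity of a class of functions $\mathcal C$ is
$$
\Gamma_n(\mathcal C)=\sup_{\xi^1,\dots,\xi^n}E\sup_{f\in\mathcal C}\sum_{j=1}^n\zeta_jf(\xi^j),\qquad \zeta_j\ \text{i.i.d. }N(0,1).
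$$
It is unchanged by adding a fixed function or by taking the closed convex hull, and it is subadditive over sums of classes.

The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) states that $E\sup X\le E\sup Y$ for centered Gaussian processes with $E(X_a-X_b)^2\le E(Y_a-Y_b)^2$ for all $a,b$. Hence composing a class with a $\kappa$-Lipschitz function, which may depend on the input, multiplies $\Gamma_n$ by at most $\kappa$.

**Assumption 2.** For $t\ge1$ and $d=1,2$, there is a known class $\mathcal U_{t,d}$ of functions on $\mathcal X$, bounded by $\bar u$, that contains $\xi\mapsto u_d(s_t(\xi,\omega);\theta)$ for every $\omega$. For all $n$, $\Gamma_n(\mathcal U_{t,d})\le A_t\sqrt n$, and
$$
A=(\bar u+1)H+3\sum_{t\ge1}\beta^tA_t<\infty .
$$

This assumption can be checked without solving the DP.

**Example 1 (Linear utilities, arbitrary states).** Let Assumption 1 hold, and let the transitions be independent of $\theta$ but otherwise arbitrary. Let $u_d=\phi_d(s)'\theta$, where $\theta\in R^p$, $\|\theta\|\le1$, and $\|\phi_d(s)\|\le\bar u$. Fix a state $s^*$ and take $\mathcal X=\{s^*,s^\circ\}\times\Theta$. Let $\mathcal U_{t,d}$ consist of the functions that are linear in $\theta$, with norm at most $\bar u$, at each of the two states. Since $E\|\sum_{j\le n}\zeta_j\theta^j\|\le\sqrt n$, one can take $A_t=\sqrt2\,\bar u$. Thus $A\le7\bar uH$.

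**Example 2 (A bus model with many unobservables).** Let $s=(x,\varepsilon)$. The mileage $x$ grows by 0, 1, or 2 with probabilities $\eta_1,\eta_2,\eta_3$ and is capped at $M$. The vector $\varepsilon\in R^m$ follows $\varepsilon_t=R\varepsilon_{t-1}+e_t$, where $\|R\|\le\bar\rho<1$, $\|e_t\|\le1$, and $\|\varepsilon_0\|\le(1-\bar\rho)^{-1}$. Let $s^\circ=(1,0)$, $u_1=\alpha_1x+\lambda'\varepsilon$, and $u_2=\alpha_2$, with $|\alpha_i|\le\bar\alpha$ and $\|\lambda\|\le1$. The parameters are $\theta=(\alpha,\eta,\lambda,R)$, and $\mathcal X=S\times\Theta$.

With uniform variables $U_k$ driving the mileage, the simulated utility of keeping is
$$
\alpha_1\min\Big\{M,\ x+\sum_{k\le t}\big(1\{U_k>\eta_1\}+1\{U_k>\eta_1+\eta_2\}\big)\Big\}+\lambda'R^t\varepsilon+\sum_{k\le t}\lambda'R^{t-k}e_k .
$$
As $U_k$ varies, each indicator forms a class of complexity at most $2\sqrt n$, by Doob's maximal inequality. As $e_k$ varies, its term forms a class of complexity at most $\bar\rho^{\,t-k}\sqrt n$. So $A_t=4\bar\alpha t+(1-\bar\rho)^{-1}$ works. The constant $A$ does not depend on $m$, although there are more than $m^2$ inputs.

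## 3. FEEDFORWARD ANN FOR REGENERATIVE MODELS

### 3.1. Definition of the Networks

The activation function is $G(a)=E\max\{a,\nu\}$, which is nondecreasing and 1-Lipschitz. The networks have one extra input $g\in[-\bar g,\bar g]$, where $\bar g=\bar u+1$.

Fix a depth $L$ and set $\mathcal W_{L+1}=\{0\}$. For $t=L,\dots,1$, let $\mathcal W_t$ consist of all finite sums
$$
W(\xi,g)=-g+\beta\sum_lw_l\Big[u_{l2}(\xi)+G\big(u_{l1}(\xi)-u_{l2}(\xi)+W_l(\xi,g)\big)\Big],\tag{1}
$$
where $w_l\ge0$, $\sum_lw_l=1$, $u_{ld}\in\mathcal U_{t,d}$, and $W_l\in\mathcal W_{t+1}$. The width is unrestricted. In Example 1 these are input convex networks in the sense of Amos et al. (2017).

For $W\in\mathcal W_1$, define $g_W(\theta)$ and the output $F_W$ by
$$
W(\xi^\circ,g_W(\theta))=0,\qquad F_W(\xi)=W(\xi,g_W(\theta)).\tag{2}
$$
Let $\mathcal F_L=\{F_W:W\in\mathcal W_1\}$.

**Lemma 1.** *Under Assumptions 1 and 2, the following statements hold.*

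*(a) Equation (2) has a unique solution, and $|W|\le2A$. For $g<g'$,*
$$
g'-g\le W(\xi,g)-W(\xi,g')\le H(g'-g).\tag{3}
$$

*(b) If $|W-W'|\le\gamma$ at $(\xi,g)$ and $(\xi^\circ,g)$ for all $g$, then $|F_W(\xi)-F_{W'}(\xi)|\le2H\gamma$.*

*(c) $|F|\le2A$. On any finite set of inputs, $\inf_{f\in\mathcal F_L}\max|f-F|\le4AH\beta^L$.*

*Proof.* Inequality (3) follows by induction on the layers, since $1+\beta H=H$. The bracket in (1) equals $E\max\{u_{l1}+W_l,\,u_{l2}+\nu\}$. It lies between $-\bar g$ and $\bar g+\max\{W_l,0\}$. Induction therefore gives
$$
W(\xi,\bar g)\le0\le W(\xi,-\bar g),\qquad |W|\le2\bar gH\le2A .
$$
This proves (a).

For (b), the left inequality in (3) gives $|g_W-g_{W'}|\le\gamma$. The right inequality then gives $|F_W-F_{W'}|\le\gamma+H\gamma$.

For (c), let $P$ denote the expectation over the next state after keeping. For each $(\theta,g)$, the map
$$
W\mapsto-g+\beta P[u_2+G(u_1-u_2+W)]
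$$
is a $\beta$-contraction on bounded functions of $s$. Let $W^*$ be its fixed point and $W^{(k)}$ its $k$th iterate from zero. The arguments for (a) and (b) apply to these functions too, and $|W^*-W^{(L)}|\le2A\beta^L$.

By Assumption 1, $c=\beta E[V\mid s,2]$ does not depend on $s$. The Bellman equation reads $V=c+u_2+G(u_1-u_2+F)$, and $F=\beta PV-c$. Hence $F=W^*(\cdot,(1-\beta)c)$. Also $|(1-\beta)c|\le\bar g$, because $|V|\le\bar gH$. Since $F(\xi^\circ)=0$, it follows that $F=F_{W^*}$.

It remains to approximate $W^{(L)}$. Fix finitely many pairs $(\xi,g)$. On these pairs, for every $\omega$, the function
$$
(\xi,g)\mapsto W^{(L-t+1)}(s_{t-1}(\xi,\omega),\theta,g)
$$
lies in the closure of $\mathcal W_t$. This follows by backward induction on $t$, because the mean of a bounded random vector lies in the closed convex hull of its range. Take $t=1$. By (3), approximation on a fine grid of values of $g$ gives approximation for all $g$. Now apply (b). □

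### 3.2. Convergence Rate of the Approximations

Below, $C$ denotes an absolute constant that may change from line to line. Suprema and estimators are assumed to be measurable.

Let $\mathcal N(\epsilon,n)$ be the smallest number of sup-norm balls of radius $\epsilon$ that suffices to cover the restriction of a class to any $n$ points. Say that the class has *entropy scale* $D$ if its members are bounded by $D$ and
$$
\log\mathcal N(\epsilon,n)\le C(D/\epsilon)^2\log^2(2nD/\epsilon)\qquad\text{for all }n\ge1,\ 0<\epsilon\le D.\tag{4}
$$

**Lemma 2.** *A class that is bounded by $D$ and satisfies $\Gamma_n\le D\sqrt n$ for all $n$ has entropy scale $D$.*

*Proof.* A class shatters $k$ points with margin $\gamma$ if there are levels $c_j$ such that, for any signs $\sigma_j$, some member $f$ satisfies $\sigma_j(f(\xi^j)-c_j)\ge\gamma$ for all $j$. Choosing $\sigma_j=\operatorname{sign}\zeta_j$ gives $\Gamma_k\ge k\gamma\sqrt{2/\pi}$. Thus at most $k=8\pi(D/\epsilon)^2$ points are shattered with margin $\epsilon/4$.

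For a class bounded by $D$ that shatters at most $k$ points with margin $\epsilon/4$, Alon et al. (1997) show that $\log\mathcal N(\epsilon,n)\le C(k+1)\log^2(2nD/\epsilon)$. This gives (4). □

**Lemma 3.** *Under Assumptions 1 and 2, $\mathcal F_L$ has entropy scale $2AH$ for every $L$.*

*Proof.* The sum in (1) is a convex combination, $-g$ is a fixed function, and $G$ is 1-Lipschitz. Therefore
$$
\Gamma_n(\mathcal W_t)\le\beta\big[\Gamma_n(\mathcal U_{t,1})+2\Gamma_n(\mathcal U_{t,2})+\Gamma_n(\mathcal W_{t+1})\big].\tag{5}
$$
Iterating gives $\Gamma_n(\mathcal W_1)\le A\sqrt n$. By Lemmas 1(a) and 2, $\mathcal W_1$ has entropy scale $2A$.

Now take $n$ inputs and $\epsilon\le2AH$, and set $\gamma=\epsilon/(6H)$. Choose a grid on $[-\bar g,\bar g]$ with spacing at most $\gamma/H$ and at most $3A/\gamma$ points. Cover $\mathcal W_1$ with radius $\gamma$ on all pairs $(\xi,g)$ and $(\xi^\circ,g)$, where $\xi$ is one of the inputs and $g$ is on the grid. There are at most $6nA/\gamma$ such pairs.

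Two networks in the same ball differ by at most $2\gamma$ on the grid. By (3), they differ by at most $3\gamma$ for all $g$. By Lemma 1(b), their outputs differ by at most $6H\gamma=\epsilon$. Applying (4) to $\mathcal W_1$ completes the proof. □

Regeneration is what makes (5) useful. Only one continuation value enters each neuron, so the coefficient on $\Gamma_n(\mathcal W_{t+1})$ is $\beta$. With a separate continuation value for each alternative, the same argument would give a bound exponential in the depth when $\beta$ is near one.

Let $\xi^1,\dots,\xi^J$, $J\ge2$, be i.i.d. draws from any distribution $\mu$ on $\mathcal X$, with empirical distribution $\mu_J$. Write $\|\cdot\|_\mu$ and $\|\cdot\|_J$ for the corresponding $L_2$ norms.

**Lemma 4.** *If $\mathcal C$ has entropy scale $D$ and $|F|\le D$, then*
$$
E\sup_{f\in\mathcal C}\big(\|f-F\|_\mu^2-27\|f-F\|_J^2\big)\le CD^2\log^3J/J .
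$$

*Proof.* Write $e=f-F$ and
$$
Z_\epsilon=\sup_f\big[\mu(|e|>3\epsilon)-3\mu_J(|e|>\epsilon)\big].
$$
Introduce an independent sample $\tilde\xi^1,\dots,\tilde\xi^J$. By Jensen's inequality, replacing $\mu$ with the empirical distribution of this sample can only increase $EZ_\epsilon$.

Condition on the unordered pairs $\{\xi^j,\tilde\xi^j\}$, and take an $\epsilon$-cover of the functions $e$ on these $2J$ points. Then
$$
J\,EZ_\epsilon\le E\max_v\sum_j\Big(1\{|v(\tilde\xi^j)|>2\epsilon\}-3\cdot1\{|v(\xi^j)|>2\epsilon\}\Big),
$$
where $v$ runs over the centers of the cover.

For fixed $v$, the summands are conditionally independent. Each equals 0, or equals $-2$, or is equally likely to be 1 and $-3$. In each case its moment generating function at $1/2$ is at most one. Hence $EZ_\epsilon\le2\log\mathcal N(\epsilon,2J)/J$.

With $\epsilon_0=D/\sqrt J$,
$$
\|e\|_\mu^2=\int_0^D18\epsilon\,\mu(|e|>3\epsilon)\,d\epsilon
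\le9\epsilon_0^2+27\|e\|_J^2+18\int_{\epsilon_0}^D\epsilon Z_\epsilon\,d\epsilon .
$$
By (4), the last integral has expectation at most $CD^2\log^3J/J$. □

The training outputs $y^j$ are numerical approximations to $F(\xi^j)$. Their errors may be biased and dependent, as they are when the DP is solved on random grids.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $L\ge H\log J$. Suppose that $E\|y-F\|_J^2\le\delta^2$. Let $\widehat F\in\mathcal F_L$ minimize $\|y-f\|_J^2$ over $\mathcal F_L$ to within $1/J$. Then*
$$
E\|\widehat F-F\|_\mu^2\le C\Big(\delta^2+\frac{A^2H^2\log^3J}{J}\Big).\tag{6}
$$
*In Example 1, the right-hand side is at most $C(\delta^2+\bar u^2H^4\log^3J/J)$.*

*Proof.* Since $\beta^L\le1/J$, Lemma 1(c) and the triangle inequality give
$$
\|\widehat F-F\|_J\le2\|y-F\|_J+4AH/J+J^{-1/2}.
$$
Square this inequality, take expectations, and apply Lemmas 3 and 4 with $D=2AH$. □

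### 3.3. Accuracy of the Posterior

Consider a panel of $I$ agents observed for $T$ periods. Their parameters $\theta^i$ may have common and individual components, with any joint prior. The data may be any function of the states and decisions.

Let $\mathcal X=S\times\Theta$. Let $\mu$ be the prior predictive distribution of $(s_{t,i},\theta^i)$, with $(t,i)$ chosen uniformly. Let $\Pi$ be the exact posterior and $\widehat\Pi$ the posterior obtained when $\widehat F$ replaces $F$ in $\Delta\mathcal V$. Define $\widehat\Pi$ arbitrarily for data that are impossible under the approximate model.

**Corollary 1.** *In this setting, let the assumptions of Theorem 1 hold, and let $r_J^2$ be the right-hand side of (6). Average over the training sample and over independent data from the prior predictive distribution.*

*(a) If $\nu\sim N(0,h_\nu^{-1})$, then $E\,\mathrm{TV}(\Pi,\widehat\Pi)\le\sqrt{h_\nu IT}\,r_J$.*

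*(b) If $\nu$ has a density bounded by $\bar f$, then $E\,\mathrm{TV}(\Pi,\widehat\Pi)\le2\bar fIT\,r_J$.*

*Proof.* Fix $\widehat F$. Let $Q$ and $\widehat Q$ be the joint distributions of parameters and data in the exact and approximate models. Compare each with the distribution that combines the exact marginal of the data with $\widehat\Pi$. The triangle inequality gives $E\,\mathrm{TV}(\Pi,\widehat\Pi)\le2\,\mathrm{TV}(Q,\widehat Q)$.

For (a), augment both distributions with the states and the variables $\Delta\mathcal V_{t,i}$. By the chain rule, their Kullback–Leibler divergence is $h_\nu IT\|\widehat F-F\|_\mu^2/2$. Apply Pinsker's inequality.

For (b), run both models with the same parameters and shocks. Their first disagreement requires $\nu_{t,i}$ to fall in an interval of length $|\widehat F-F|$, evaluated at the state of the exact model. So $\mathrm{TV}(Q,\widehat Q)\le\bar fIT\|\widehat F-F\|_\mu$.

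In both cases, average over $\widehat F$ and use (6). □

Thus, in Example 2 with normal $\nu$ and exact training outputs, any fixed average accuracy of the posterior is reached with $O(IT\log^3(IT))$ DP solutions. The constant does not depend on the number of unobservables or parameters.

## 4. LOWER BOUNDS AND COMMON STATES

### 4.1. Regenerative Models

Call a method *linear* if it returns $\sum_jy^jk_j(\cdot)$, where the design points and the functions $k_j$ are chosen without reference to the outputs or the true model. Kernel smoothing, series regression, and Smolyak interpolation are linear when their tuning parameters are chosen in this way.

**Proposition 1.** *Consider the models of Example 1 with exact training outputs.*

*(a) For $p=2J$, there is a distribution $\mu$ under which every method that uses $J$ draws from $\mu$ has mean squared error at least $\beta^2\bar u^2/(4J)$ on some model.*

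*Next let $\beta=1/2$, $p\ge3$, and $\bar u=160p^{5/2}$. There is a distribution $\mu$ with the following properties.*

*(b) Every linear method with $J\le2^{p-2}-p^2$ has mean squared error above one on some model.*

*(c) If $|\nu|\le1$, every method that uses $J\le2^{p-3}$ draws from $\mu$ has, on some model, sup-norm error at least two with probability at least $1/2$.*

*Proof.* Let keeping at $s^*$ lead to a random intermediate state $l$, and let all other transitions lead to $s^\circ$. Set the utilities at $s^*$ and $s^\circ$ to zero. Assumption 1 holds, and
$$
F(s^*,\theta)=\beta E_l\big[u_2(l)+G(u_1(l)-u_2(l))-G(0)\big].\tag{7}
$$
All the distributions $\mu$ below are concentrated on $s=s^*$.

For (a), take $u_1=u_2=\phi'\theta$, so that $F=\beta\phi'\theta$. Draw $\phi$ uniformly from $\{\pm\bar u/\sqrt{2J}\}^{2J}$, and let $\mu$ be uniform on the coordinate vectors. At least half of the signs are unobserved, which gives the bound.

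For (b) and (c), put $n=p-1$ and $\theta=(1,a)/\sqrt p$, with $a$ uniform on $\{0,1\}^n$. Set $u_2=0$.

For $B\subset\{1,\dots,n\}$, let $m_B=\sum_{i\in B}a_i$. Take $l$ uniform on $\{1,3,\dots,2n-1\}$ and $u_1(l)=80n(m_B-l)$, which satisfies the norm bound. For an integer $0\le m\le n$,
$$
\sum_l(m-l)_+=\lfloor m^2/4\rfloor=m^2/4-1/8+(-1)^m/8 .
$$
Since $|G(v)-v_+|\le1$, equation (7) shows that $F$ is within 2 of $10m_B^2-5+5(-1)^{m_B}$.

The $2^n$ functions $(-1)^{m_B}$ are orthonormal. The functions $k_j$ and the quadratics in $a$ span a space of dimension at most $J+p^2\le2^{n-1}$. By Bessel's inequality, the squared distance from $(-1)^{m_B}$ to this space is at least $1/2$ on average over $B$. The root mean squared error, with $B$ drawn at random, is therefore at least $5/\sqrt2-2>1$.

For (c), draw $a^*$ uniformly and take $u_1=10-20\sum_i|a_i-a_i^*|$. On the cube this is linear in $\theta$ and satisfies the norm bound. By (7), $F$ has the same known value at every $a\ne a^*$ and is larger by at least 4.5 at $a^*$.

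The sample misses $a^*$ with probability at least $3/4$. In that event at least three equally likely candidates remain, and an estimate can be within 2 of at most one of them. □

In the setting of (b), Theorem 1 gives mean squared error below one with $J=O(p^5\log^3p)$. The gap between networks and linear methods is therefore exponential. Part (c) explains why Corollary 1 works with mean squared error instead of uniform error.

### 4.2. Rust's (1987) Model with a Common State

Now let $s=(x,z)$ with $x\in\{1,\dots,M\}$. The next mileage is $\min\{x+1,M\}$ after keeping and 1 after replacing. The common state $z$ is a Markov chain whose law depends on neither the decisions nor $\theta$. Utilities are linear and norm-bounded as in Example 1. Call this a *bus model with a common state*.

Replacement is still a renewal action in the sense of Arcidiacono and Miller (2011). It does not reset $z$, however, so Assumption 1 can fail.

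For integers $n,b,q\ge2$, set
$$
\begin{gathered}
N=b^n,\qquad p=nb,\qquad M=4q+2,\\
H=(2q+1)\,n\,(q^b+1)+2,\qquad \bar u=12(H+1)\sqrt p\,(1-1/q)^{-n}.
\end{gathered}\tag{8}
$$

**Theorem 2.** *For any shock distribution with $E|\nu|\le1$, there are a finite family of bus models with a common state, with $p,M,H,\bar u$ as in (8), and a distribution $\mu$ on $\{s^*\}\times\Theta$ such that the following hold.*

*(a) Suppose a method observes $J$ values of $F$, rounded to multiples of $\delta\le1$, at adaptively chosen states and parameters. If $E\|\widehat F-F\|_\mu^2\le1$ for every model in the family, then*
$$
J\ge\frac{N}{6\log_2(10H\bar u/\delta)} .
$$

*(b) Any set of functions that contains, for every model in the family, some $f$ with $\|f-F\|_\mu\le1$ has at least $2^{N/6}$ members.*

*(c) For some model in the family, every feedforward network with logistic hidden neurons, a linear output, and $\|f-F\|_\mu\le1$ has at least $C^{-1}(N/\log N)^{1/4}$ weights.*

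*Proof.* The models are indexed by the tables $Y_0:\{1,\dots,b\}^n\to\{0,1\}$. For an address $a\in\{1,\dots,b\}^n$, let
$$
\theta(a)=n^{-1/2}(e_{a_1},\dots,e_{a_n})\in R^p,
$$
where the $e_i$ are the coordinate vectors of $R^b$. Let $\mu$ be uniform on the $N$ inputs $(s^*,\theta(a))$. Put $\Lambda=\bar u/\sqrt p$. Any function of a single $a_r$ that is bounded by $\Lambda$ can be written as $\phi'\theta(a)$ with $\|\phi\|\le\bar u$.

*Step 1: Compressing the table.* Let $\Sigma=\{0,\dots,q-1\}$, and let $h_1,\dots,h_n:\Sigma^b\to\Sigma$ be independent uniformly random functions. Define
$$
Y_r(a_{r+1},\dots,a_n)=h_r\big(Y_{r-1}(1,a_{r+1},\dots,a_n),\dots,Y_{r-1}(b,a_{r+1},\dots,a_n)\big).
$$
The last table $Y_n$ is a single symbol. For a given address, call the argument of $h_r$ in this formula the *true word* $w_r^*$.

*Step 2: The calendar.* Let $K=2q+1$, so that $M=2K$. Divide the dates $1,\dots,H-2$ into $n$ rounds. Each round has one stage for each word $w\in\Sigma^b$, in a fixed order, followed by a closing stage. Each stage has $K$ dates.

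The value $h_r(w)$ is drawn immediately after stage $w$ of round $r$. The common state records the date and the values drawn so far, and it stays constant from date $H$ on.

Label the $K$ dates within a stage by
$$
\mathsf{wait}_c\ (c\in\Sigma),\qquad \mathsf{commit},\qquad \mathsf{done}_c\ (c\in\Sigma),
$$
with $\mathsf{wait}_1$ last. Treat date 0 as the last date of an initial stage, so that its label is $\mathsf{wait}_1$. The state $s^*$ is date 0 with mileage $M$.

*Step 3: The utilities.* A replacement at one of the dates $1,\dots,H-2$ is *legal* if the previous replacement took place in the preceding stage and the two labels form an allowed move.

In stage $w$ of round $r$, the allowed moves are:

- $\mathsf{wait}_c\to\mathsf{wait}_c$ and $\mathsf{done}_c\to\mathsf{done}_c$;
- $\mathsf{wait}_c\to\mathsf{commit}$, provided that the $a_r$th symbol of $w$ is $c$;
- $\mathsf{commit}\to\mathsf{done}_{h_r(w^-)}$, if $w$ has a predecessor $w^-$.

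In the closing stage, the allowed moves are $\mathsf{done}_c\to\mathsf{wait}_c$ and $\mathsf{commit}\to\mathsf{wait}_{h_r(w^-)}$, where $w^-$ is the last word.

An illegal replacement at these dates has utility $-\Lambda$. At date $H-1$, both alternatives pay a prize $\Lambda$ if the latest replacement took place in the final stage and had label $\mathsf{wait}_{Y_n}$. All other utilities $u_d$ are zero.

Dates in consecutive stages are fewer than $M$ periods apart. The date and the mileage therefore reveal whether the previous replacement was in the preceding stage and, if so, its label. Hence every utility is a function of $(x,z)$ and at most one $a_r$. It has the required linear form.

*Step 4: Values without shocks.* Suppose first that $\nu=0$. From the viewpoint of date 1, the prize is worth $\beta^{H-2}\Lambda$, and an illegal replacement costs at least as much. So a path has a positive payoff only if it wins the prize using legal replacements alone. Never replacing has payoff zero.

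If the agent keeps at date 0, her first replacement cannot be legal. Her continuation value is then zero.

Suppose that she replaces at date 0. A legal winning path has one replacement in each stage and commits exactly once in each round. It enters round $r$ with some label $\mathsf{wait}_c$, commits at a word $w$ whose $a_r$th symbol is $c$, and leaves with label $\mathsf{wait}_{h_r(w)}$. Interpret $c$ as a claim about $Y_{r-1}(a_r,\dots,a_n)$. The first claim is that $Y_0(a)=1$, and the prize is paid if the final claim about $Y_n$ is true.

If $Y_0(a)=1$, the agent can commit at the true word in every round. She then wins with certainty.

If $Y_0(a)=0$, she must turn a false claim into a true one in some round $r$. With a false claim, she can commit only at a word $w\ne w_r^*$, and she succeeds only if $h_r(w)=h_r(w_r^*)$. When she commits, $h_r(w)$ has not yet been drawn. It is uniform and independent of both her information and $h_r(w_r^*)$.

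Given the history before any round, success in that round thus has probability at most $1/q$. The probability of a legal win is at most $1-\pi$, where $\pi=(1-1/q)^n$.

Consequently, without shocks,
$$
F(s^*,\theta(a))\ \begin{cases}=-\beta^{H-1}\Lambda&\text{if }Y_0(a)=1,\\[2pt] \ge-\beta^{H-1}\Lambda(1-\pi)&\text{if }Y_0(a)=0.\end{cases}
$$
Since $\beta^{H-1}\ge1/e$, the two levels differ by at least $12(H+1)/e>4H+4$.

*Step 5: Restoring the shocks.* The shocks change the expected payoff of any policy by at most $HE|\nu|\le H$. They therefore change $F$ by at most $2H$. Let $c^*$ be the midpoint of the two levels. For every table and every address,
$$
F(s^*,\theta(a))\le c^*-2\ \text{ if }Y_0(a)=1,\qquad F(s^*,\theta(a))\ge c^*+2\ \text{ if }Y_0(a)=0.\tag{9}
$$

*Step 6: Counting.* Comparing an approximation with $c^*$ produces a guess of the table. By (9), the fraction of wrong entries is at most one quarter of the mean squared error. Let $\mathrm{ent}$ denote binary entropy in bits, and note that $1-\mathrm{ent}(1/4)>1/6$.

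For (a), draw $Y_0$ uniformly. By Fano's inequality for each entry and the concavity of $\mathrm{ent}$, the observations must carry at least $N(1-\mathrm{ent}(1/4))$ bits about $Y_0$. Since $|F|\le4H\bar u$, each observation takes at most $10H\bar u/\delta$ values. This proves (a).

For (b), the guesses must cover $\{0,1\}^N$ by Hamming balls of radius $N/4$. Each ball has at most $2^{N\,\mathrm{ent}(1/4)}$ points, so there are at least $2^{N/6}$ distinct guesses.

For (c), consider networks with at most $k\le N$ weights. Since $p\le N$, there are at most $N^{Ck}$ architectures. The thresholded outputs of each have Vapnik–Chervonenkis dimension at most $Ck^4$ (Karpinski and Macintyre, 1997). By Sauer's lemma, all these networks together produce at most $N^{Ck^4}$ guesses. Comparing with $2^{N/6}$ proves (c). □

Two choices in (8) give the claims made in the introduction.

- With $q=2$ and $b=n$, there are ten mileage states, $\bar u\le3H^2$, and $N=n^n=H^{(1-o(1))\log_2\log_2H}$.
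- With $b=2$ and $q=n$, one has $M=2p+2$, $H=O(p^4)$, $\bar u=O(p^{9/2})$, and $N=2^{p/2}$.

For the same values of $H$ and $\bar u$, Theorem 1 needs only polynomially many DP solutions for any model of Example 1. By Lemma 3, the solution of such a model at $N$ inputs can also be stored, to uniform accuracy one, in polynomially many bits.

Parts (b) and (c) of Theorem 2 apply even when the model is known and computation is free. They are worst-case statements, and the primitives of the models constructed above have long descriptions. The models of Example 1 can have arbitrarily long descriptions too, yet their solutions at a given state can always be compressed.

### 4.3. Two Mileage States

A common state alone does not cause the difficulty. When $M=2$, the mileage simply records the last decision, as in a model of entry and exit.

**Proposition 2.** *Fix $\beta$, $\bar u$, and the distribution of $\nu$. The class of all functions $F(s^*,\cdot)$ arising from bus models with a common state and $M=2$ has entropy scale $16\bar uH^{3/2}$. With training data and tolerance as in Theorem 1, least squares over this class satisfies*
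$$
E\|\widehat F-F\|_\mu^2\le C\big(\delta^2+\bar u^2H^3\log^3J/J\big).
$$

*Proof.* Here $F$ does not depend on $x$. Write $u_{xd}=u_d(x,z';\theta)$, and let $u$ be the vector of these four utilities. Then $F(z)=\beta E[\psi(F(z'),u)\mid z]$, where
$$
\psi(f,u)=E\max\{u_{21}+f,\,u_{22}+\nu\}-E\max\{u_{11}+f,\,u_{12}+\nu\}.
$$
One has $|\psi|\le2\bar u$. As a function of $f$, $\psi$ is a difference of two nondecreasing 1-Lipschitz functions, so it is 1-Lipschitz. It is also 1-Lipschitz in each utility. By the Cauchy–Schwarz inequality,
$$
|\psi(f,u)-\psi(\tilde f,\tilde u)|^2\le\beta^{-1}|f-\tilde f|^2+4H\|u-\tilde u\|^2 .
$$

Let $\mathcal C_k$ contain the $k$th iterates of the recursion from zero, viewed as functions of $\theta$, at all states of all such models. The Sudakov–Fernique inequality gives
$$
\Gamma_n(\mathcal C_{k+1})\le\beta\big[\beta^{-1/2}\Gamma_n(\mathcal C_k)+8\bar u\sqrt{Hn}\big].
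$$
Since $1-\sqrt\beta\ge1/(2H)$, it follows that $\Gamma_n(\mathcal C_k)\le16\bar uH^{3/2}\sqrt n$. The iterates converge uniformly, so the same bound holds for the class of solutions.

Lemma 2 gives the entropy scale. The error bound follows from Lemma 4 and the inequality $\|\widehat F-F\|_J\le2\|y-F\|_J+J^{-1/2}$. □

In summary, for norm-bounded linear utilities and parameter-free transitions, the number of DP solutions needed at a given state is free of the dimension and polynomial in the horizon when replacement resets the whole state. The same holds with a common state and two mileage states, and it fails with ten. I have not determined the smallest number of mileage states at which it fails, the best power of $H$ in (6), or the cost of computing the least squares fit.
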